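\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Minimax Regret for Smoothed Noiseless Contextual Bandits\\ with Piecewise Affine Losses}
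\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When contexts in $\R^d$ have density at most $1/\sigma$ relative to the uniform measure on the ball, a piecewise affine function can be learned online with logarithmically many mistakes. Block and Simchowitz used this fact to obtain $\widetilde O(\sqrt T)$ regret for noiseless contextual bandits. We determine the minimax regret of that problem. For fixed dimension and fixed numbers of pieces and actions, and for $\sigma\le1/2$, it is
\[
\min\Big\{\sqrt T,\ (T/\sigma)^{\frac{d+1}{2d+4}}\Big\}
\]
up to logarithmic factors, and a polynomial-time algorithm attains it. Thus $\sqrt T$ is suboptimal for every fixed $\sigma$. For i.i.d.\ contexts with the same density bound, the optimal exponent is $\frac{d-1}{2d}$. In the exponent, a smoothed adversary therefore costs exactly two dimensions, even though the base measure is known. We also find the optimal rate for Lipschitz piecewise affine losses. The proofs rest on a sharp count of how often a smoothed sequence can leave its own convex hull.
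\end{abstract}

\tableofcontents

\section{Introduction}

In smoothed online learning, an adversary chooses the law of each context, subject to a density bound $1/\sigma$ relative to a base measure. If the base measure is known and every label is revealed, the adversary gains little over i.i.d.\ sampling: the regret for a VC class changes only by logarithmic factors \citep{HRS21,BDGR22}. \citet{BS22} studied the realizable case for generalized linear classes, including piecewise affine functions, and gave algorithms whose mistake bounds are logarithmic in $T/\sigma$.

They also considered bandit feedback \citep[Appendix A]{BS22}. Each of $A$ actions has a loss that is a function of the context with $K$ pieces, and the learner sees the exact loss of the action it plays. Through the reduction of \citet{FR20} they obtain regret $\widetilde O(AK\sqrt{dT})$. They describe the $\sqrt T$ dependence as optimal, but do not give a lower bound. The usual $\sqrt T$ lower bounds rely on noise or on worst-case contexts, and this model has neither. How much exploration does it really require? We answer this question up to logarithmic factors.

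The difficulty is that a good piece can hide in a region where an action has not been tried. Cells are convex, so nothing can hide inside the convex hull of points known to share a piece. The cost of exploration is then governed by how often contexts land outside these hulls. A smoothed adversary can make this happen polynomially more often than an i.i.d.\ source can, by pushing the support of the contexts slowly outward.

\paragraph{Contributions.} In the following summary $d$ is fixed and $\sigma\le1/2$.
\begin{itemize}
\item A smoothed adversary can visit the disagreement region of affine thresholds $\Theta(\min\{T,(T/\sigma)^{\frac{d+1}{d+3}}\})$ times in expectation, and no more (Theorem~\ref{thm:records}).
\item The minimax bandit regret is $\widetilde\Theta(AK\rho)$, where $\rho=\min\{\sqrt{T/K},(T/(K\sigma))^{\frac{d+1}{2d+4}}\}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The dependence on $T$ and $\sigma$ is tight for all fixed $A,K\ge2$. The joint dependence on $A$ and $K$ is tight when $A\le\rho$, $K\ge 2d+2$ and $T/K$ exceeds a constant. On the line the rate is $T^{1/3}$, and in the plane it is $T^{3/8}$.
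\item For i.i.d.\ contexts, the same algorithm attains the exponent $\frac{d-1}{2d}$, which is optimal (Theorem~\ref{thm:iid}). Replacing $d$ by $d+2$ turns this exponent into the smoothed one.
\item For Lipschitz losses and fixed $A,K$, the minimax regret is $\widetilde\Theta(\min\{T^{\frac{d-1}{2d+2}},(T/\sigma)^{\frac{d-1}{2d+4}}\})$ (Theorem~\ref{thm:lip}). The first term improves on $\sqrt T$ while depending only logarithmically on $1/\sigma$.
\item If pieces and boundaries have no constant terms, as in the formal definition of \citet{BS22}, the optimal exponent is $\frac{d}{2d+2}$ for $d\ge2$ and small fixed $\sigma$ (Corollary~\ref{cor:linear}).
\end{itemize}
The closest earlier work is as follows.

\paragraph{Smoothed Online Learning.} The model is due to \citet{RST11}. \citet{BST23} treat noisy piecewise affine prediction with full feedback. Polynomial gaps between smoothed and i.i.d.\ data are known for empirical risk minimization \citep{BRS24} and for learners that do not know the base measure \citep{Bla24}. The $\sqrt T$ lower bounds in those papers are close relatives of the case $d=1$ of Theorem~\ref{thm:records}. The gap we prove for bandits applies to every learner, even one that is told the law of every context in advance.

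\paragraph{Apple Tasting and Contextual Bandits.} If one action has loss $0$ and the other has loss $\pm1$ according to a halfspace, our problem is \emph{apple tasting}. \citet{HLL00} introduced that model and showed that random exploration turns a mistake bound $M$ into regret $O(\sqrt{MT})$. We build on their argument. With worst-case contexts, the only realizable rates are $1$, $\sqrt T$ and $T$ \citep{RSRT24}; see \citet{CM24} for deterministic learners. Our lower bounds for two actions and two pieces in Theorems~\ref{thm:lower} and~\ref{thm:iid} are apple tasting instances, so smoothing produces infinitely many further rates. Fast bandit rates are also known for globally linear rewards with perturbed contexts \citep{RSVW20} and under margin conditions \citep{HKM19}. We assume neither.

\paragraph{Disagreement Regions and Convex Records.} Querying only where the label cannot be inferred goes back to \citet{CAL94}. \citet{RSPC26} implement this rule with the convex hulls of labeled points, as we do. They obtain $O(\log^dT)$ queries for i.i.d.\ data whose density on a cube is bounded above \emph{and below}. A point outside the hull of its predecessors is called a convex record \citep{GL24}. For uniform points in a ball, the expected number of records has order $T^{\frac{d-1}{d+1}}$ when $d\ge2$, by the classical theory of random polytopes \citep{BL88}. We know of no earlier count for smoothed sequences in dimension $d\geq2$.

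\medskip
Section~\ref{sec:prelim} defines the model and Section~\ref{sec:tools} gives our two main tools. Section~\ref{sec:warmup} applies the geometric tool to the disagreement region. Section~\ref{sec:main} contains the main regret bounds and Section~\ref{sec:beyond} their variants. Proofs not given in full in the body are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $\B$ be the closed unit ball of $\R^d$, let $\mu$ be the uniform probability measure on $\B$, and write $\bar x=(x,1)$. A distribution $p$ on $\B$ is \emph{$\sigma$-smooth} if $\mathrm dp/\mathrm d\mu\le1/\sigma$.

\begin{definition}\label{def:class}
Let $\F_K$ consist of the classifiers $f(x)=\argmax_{i\in[K]}\ip{w_i}{\bar x}$ with $w_i\in\R^{d+1}$, where ties go to the smallest index. Let $\G_K$ consist of the functions $\ell:\B\to[-1,1]$ of the form $\ell(x)=\ip{\theta_{f(x)}}{\bar x}$, where $f\in\F_K$ and $\theta_1,\dots,\theta_K\in\R^{d+1}$ are distinct. We call the $\theta_i$ the \emph{pieces} and the convex, possibly empty, sets $C_i=\{x\in\B:f(x)=i\}$ the \emph{cells}.
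\end{definition}

Before play, the adversary fixes $\ell_1,\dots,\ell_A\in\G_K$, each with its own cells. In round $t$ it draws $x_t$ from a law that is $\sigma$-smooth given the entire past. The learner sees $x_t$, plays $a_t\in[A]$, and observes only $\ell_{a_t}(x_t)$. Its regret is
\[
\Reg_T=\sum_{t=1}^T\Big(\ell_{a_t}(x_t)-\min_{a\in[A]}\ell_a(x_t)\Big).
\]
We write $\mathfrak R$ for the minimax value of $\E\Reg_T$. Throughout, $A,K,T\ge2$ and $\iota=\log(dKT/\sigma)$.

\begin{remark}[Distinct pieces]
\citet[Appendix F]{BS22} also assume that the pieces are distinct. Proposition~\ref{prop:repeat} shows that no rate below $\sqrt T$ is possible without this assumption.
\end{remark}

Fix one loss $\ell$. A \emph{sample} $S$ is a subsequence of the contexts, together with the values of $\ell$ on it. An affine function is \emph{confirmed} if it agrees with $\ell$ at $d+2$ points of $S$. The \emph{certified region} is
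\[
H(S)=\bigcup_{i:\,|S\cap C_i|\ge d+2}\conv(S\cap C_i).
\]

\begin{lemma}\label{lem:generic}
Almost surely, the following hold. For all $t$ and $i$, we have $\ell(x_t)=\ip{\theta_i}{\bar x_t}$ if and only if $x_t\in C_i$. For every sample $S$, the confirmed functions are exactly the pieces $\theta_i$ with $|S\cap C_i|\ge d+2$. In particular, $S$ determines $H(S)$ and the values of $\ell$ on $H(S)$.
\end{lemma}

A \emph{predictor} is a deterministic map from samples $S$ to functions $\hat\ell$ that agree with $\ell$ on $H(S)$. It has \emph{mistake bound} $M\in\mathbb N$ if, for every $\ell\in\G_K$ and every smooth adversary, the following holds with probability at least $1-1/T$: on every subsequence of the contexts, presented one at a time with feedback, it errs fewer than $M$ times.

\begin{lemma}\label{lem:predictor}
There is a halving predictor with mistake bound $M\lesssim Kd\iota$, and a cutting-plane predictor with mistake bound $M\lesssim K^2d\iota$.
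\end{lemma}

These two lemmas use known ideas. The identification of pieces and the pairwise cutting-plane method follow \citet{BS22}. The halving predictor runs the halving algorithm \citep{Lit88} on a net. Appendix~\ref{app:prelim} proves the forms we need.

\paragraph{Notation.} We write $\omega_d=\vol(\B)$, with $\omega_0=1$. Comparing $\B$ with a double cone and a cylinder gives $2\omega_{d-1}/d\le\omega_d\le2\omega_{d-1}$. The $i$th coordinate of $x$ is $x^{(i)}$. The symbol $\lesssim$ hides universal constants. Positive constants $c_d,C_d$, and those hidden by $\asymp_d$, depend only on $d$.

\section{The Main Tools}\label{sec:tools}

The first tool bounds regret by the number of rounds spent exploring. The second is the geometry that controls this number.

\subsection{An Abstract Exploration Analysis}

Algorithm~\ref{alg:main} explores an action only at contexts outside its certified region. The exploration rate decreases with the number of such contexts seen so far.

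\begin{algorithm}[ht]
\caption{Exploration Outside the Hulls}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} a predictor and $m>0$. For each action $a$, set $S_a=\emptyset$ and $N_a=0$.
\For{$t=1,2,\dots$}
\State \textbf{Receive} $x_t$. For each $a$, let $\hat\ell_a$ be the predictor's output on $S_a$.
\For{$a\in[A]$}
\State If $x_t\in H(S_a)$, set $q_a=0$. Otherwise increase $N_a$ by one and set $q_a=\min\{1/A,\sqrt{m/N_a}\}$.
\EndFor
\State Select at most one action, choosing $a$ with probability $q_a$.
\State If $a$ is selected, \textbf{explore} it: play $a$ and append $(x_t,\ell_a(x_t))$ to $S_a$.
\State If no action is selected, play a minimizer of $\hat\ell_a(x_t)$ and discard the feedback.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Exploration Lemma]\label{lem:explore}
Run Algorithm~\ref{alg:main} with a predictor of mistake bound $M$, and let $Q_a$ be the number of rounds in which $a$ is explored.
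\begin{enumerate}
\item[(a)] $\E\Reg_T\le2(1+M/m)\sum_a\E Q_a+2A(AM+1)$.
\item[(b)] Let $I\subset[T]$ be a random set such that whether $t\in I$ is determined by $x_t$ and the past. The expected number of rounds of $I$ in which $a$ is explored is at most $2\sqrt{m\,\E|I|}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof Sketch]
If the counter of an action ends at $N$, the action is explored about $\sqrt{mN}$ times. Each misprediction is caught with probability at least about $\sqrt{m/N}$, and at most $M$ are caught. There are therefore at most about $M\sqrt{N/m}$ mispredictions, which is $M/m$ times the number of explorations. See Appendix~\ref{app:tools}.
\end{proof}

\subsection{A Lemma on Growing Convex Hulls}

\begin{lemma}[Hull Lemma]\label{lem:hull}
Let $h>0$, $n\ge2$ and $z_1,\dots,z_n\in\B$.
\begin{enumerate}
\item[(a)] If $P\subset C$ are nonempty compact convex sets and $r\B\subset C$ for some $r>0$, then
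\[\vol\{x\in C:0<\dist(x,P)\le h\}\le(dh/r)\vol(C).\]
\item[(b)] At most $d(6/h)^{\frac{d+1}2}$ indices $k\ge2$ satisfy $\dist(z_k,\conv\{z_j:j<k\})>h$.
\item[(c)] At most $2d^2(6/h)^{\frac{d-1}2}$ indices $k$ satisfy $\dist(z_k,\conv\{z_j:j\ne k\})>h$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof Sketch]
A distant point may add no volume to a flat hull $P$. We therefore track the parallel body $P+2\B$, a device in the spirit of \citet{Dud74}. A point at distance more than $h$ adds to it a spherical cap of volume about $h^{(d+1)/2}$. In (b) these caps are disjoint subsets of $3\B$. In (c) they must all fit in a single shell of width $h$. See Appendix~\ref{app:tools}.
\end{proof}

The bounds in (b) and (c) differ by a factor of order $1/h$. This is the source of the two-dimension gap between smoothed and i.i.d.\ contexts.

To get the right dependence on $K$, we apply the lemma to each cell in its own coordinates. Cells with empty interior are almost surely never visited, and we ignore them. For every other cell, the theorem of \citet{John48} gives an affine bijection $\Phi_i$ with $\frac1d\B\subset\Phi_i(\overline{C_i})\subset\B$. Suppose that $S\cap C_i\neq\emptyset$ and $x\in C_i\setminus\conv(S\cap C_i)$. Call $x$ \emph{$h$-near} if $\Phi_i(x)$ is within distance $h$ of $\Phi_i(\conv(S\cap C_i))$, and \emph{$h$-far} otherwise. Lemma~\ref{lem:hull}(a) gives
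\begin{equation}\label{eq:near}
\mu\{x:x\text{ is $h$-near}\}\le\sum_id^2h\,\mu(C_i)=d^2h.
\end{equation}
By Lemma~\ref{lem:hull}(b), however the sample grows,
\begin{equation}\label{eq:far}
\#\{\text{points that are $h$-far when appended to }S\}\le dK(6/h)^{\frac{d+1}2}.
\end{equation}
The maps $\Phi_i$ appear only in the analysis.

\section{Warmup with the Disagreement Region}\label{sec:warmup}

In this section every label $f(x_t)$ is revealed, for a fixed $f\in\F_K$. The disagreement region $D_t$ is the set of points at which two classifiers in $\F_K$, both consistent with the first $t-1$ labels, can differ. Although logarithmically many mistakes suffice in this setting, the number of rounds on which the label is undetermined can be polynomial.

\begin{theorem}\label{thm:records}
For every $f\in\F_K$ and every $\sigma$-smooth adversary,
\[
\E\,\#\{t\le T:x_t\in D_t\}\le K+7dK\Big(\frac{dT}{K\sigma}\Big)^{\frac{d+1}{d+3}}.
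\]
For $K=2$ and $\sigma\le1/2$, some adversary makes this expectation at least $c_d\min\{T,(T/\sigma)^{\frac{d+1}{d+3}}\}$.
\end{theorem}

\begin{proof}
Let the sample contain all past contexts. Every classifier in $\F_K$ has convex cells, so $x_t\in D_t$ only if $x_t$ is outside the hull of the earlier contexts in its cell. Such a context is the first in its cell, or is $h$-far, or is $h$-near. By \eqref{eq:near}, \eqref{eq:far} and smoothness, the expected count is at most
\[
K+dK(6/h)^{\frac{d+1}2}+d^2hT/\sigma.
\]
Take $h=6(dT/(K\sigma))^{-2/(d+3)}$. The lower bound is proved in Appendix~\ref{app:conclude}.
\end{proof}

The exponent $\frac{d+1}{d+3}$ is at least $1/2$. Exploring at every uncertified context therefore cannot beat $\sqrt T$. Algorithm~\ref{alg:main} does better because it also has a predictor that is rarely wrong at those contexts.

\section{Piecewise Affine Bandits}\label{sec:main}

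Define
\[
\beta=\frac{d+1}{2d+4},\qquad\rho=\min\Big\{\sqrt{\frac TK},\ \Big(\frac T{K\sigma}\Big)^{\beta}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg:main} with a predictor of mistake bound $M$, and let $\tau=mT/(K^2\sigma)$. Against every $\sigma$-smooth adversary,
\[
\E\Reg_T\lesssim A\Big(1+\frac Mm\Big)\min\big\{\sqrt{mT},\ dK(1+\tau^\beta)\big\}+A^2M.
\]
In particular, the halving predictor with $m=M$ gives $\mathfrak R\le C_d\,(AK\rho\sqrt\iota+A^2K\iota)$.
\end{theorem}

\begin{proof}
Fix an action $a$. At most $K(d+2)$ of its explorations occur in a cell that holds fewer than $d+2$ points of $S_a$. At any other exploration, the hull in the cell of $x_t$ is certified and does not contain $x_t$, so $x_t$ is $h$-far or $h$-near. The far explorations are bounded by \eqref{eq:far}. By \eqref{eq:near}, the expected number of near rounds is at most $d^2hT/\sigma$. Lemma~\ref{lem:explore}(b), applied to these rounds, gives
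\begin{equation}\label{eq:Q}
\E Q_a\le K(d+2)+dK(6/h)^{\frac{d+1}2}+2dK\sqrt{\tau h}.
\end{equation}
With $h=6\tau^{-1/(d+2)}$, this is at most $3dK+6dK\tau^\beta$. Lemma~\ref{lem:explore}(b) with $I=[T]$ also gives $\E Q_a\le2\sqrt{mT}$. Now apply Lemma~\ref{lem:explore}(a).
\end{proof}

\paragraph{Computational Efficiency.} Membership in $H(S)$ is tested by at most $K$ linear programs. At most $K(d+1)$ sample points lie on unconfirmed pieces, so a newly confirmed piece is found by checking at most $(eK)^{d+1}$ subsets of them. The cutting-plane predictor solves at most one convex program per mistake. With that predictor, Algorithm~\ref{alg:main} uses no oracle and runs in time polynomial in $A,K,T$ for fixed $d$. Its leading term is larger than that of the halving predictor by at most a factor of order $\sqrt K$. With $m=K^2$ it needs to know neither $T$ nor $\sigma$, at the cost of a factor $O(d\iota)$.

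\paragraph{Lower Bound.} The next result matches Theorem~\ref{thm:upper} up to a factor $C_d\iota$ whenever $A\le\rho$.

\begin{theorem}\label{thm:lower}
Let $\sigma\le1/2$ and $T\ge C_dK$, and suppose that $A=2$ or $K\ge2d+2$. Then
\[
\mathfrak R\ge c_d\min\{A,\rho\}\,K\rho.
\]
This holds even if the contexts are independent and their laws are given to the learner in advance.
\end{theorem}

Duplicating an action does not help the learner, so the bound for $A=2$ also holds for every larger $A$.

\begin{proof}[Proof Sketch]
Let $A=K=2$ and let $\sigma$ be constant. One action has loss $0$. Stack $k^2$ parallel paraboloids and place $k^{d-1}$ small sites on each. There are $n=k^{d+1}$ sites, each of measure about $1/n$. A halfspace separates any site from all other sites on the same or lower paraboloids, so the second action may be good on that site and bad on all of those. The adversary spends $T/k^2$ rounds on each paraboloid, moving upward, and visits each site about $T/(k^2n)$ times. A learner that tries the second action on most sites loses about $n$ when no site is good. A learner that skips the good site loses about $T/(k^2n)$. The two agree when $k^{2d+4}\approx T$. See Appendix~\ref{app:lower}.
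\end{proof}

\begin{remark}[When $\sqrt T$ is optimal]
The two terms of $\rho$ cross at $T=K\sigma^{-(d+1)}$. Below this horizon, the $\sqrt T$ rate of \citet{BS22} is optimal. In particular, no bound that is polylogarithmic in $1/\sigma$ has a smaller exponent of $T$. Above this horizon we gain a power $\frac1{2d+4}$, so the gain is largest in low dimension.
\end{remark}

\begin{proposition}\label{prop:repeat}
If the pieces in Definition~\ref{def:class} may coincide, the minimax regret is at least $\lfloor\sqrt T\rfloor/16$, already for $A=2$, $K=3$ and i.i.d.\ contexts drawn from $\mu$.
\end{proposition}

The proof is in Appendix~\ref{app:conclude}.

\section{Beyond the Basic Model}\label{sec:beyond}

\subsection{I.I.D.\ Contexts}

Algorithm~\ref{alg:main} takes advantage of i.i.d.\ contexts without any change.

\begin{theorem}\label{thm:iid}
Suppose that the contexts are i.i.d.\ from a $\sigma$-smooth law. Then Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\beta$ replaced by $\frac{d-1}{2d}$, including in the definition of $\rho$, and with the upper bounds multiplied by $d\log T$.
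\end{theorem}

For the upper bound, exchangeability lets us use part (c) of Lemma~\ref{lem:hull} in place of part (b); see Appendix~\ref{app:iid}. The lower bound uses a single paraboloid. For example, when $d=1$ and $\sigma=1/2$, the regret is polylogarithmic with i.i.d.\ contexts and $\widetilde\Theta(T^{1/3})$ with smoothed ones.

\subsection{Lipschitz Losses}

If the losses are Lipschitz, a hidden piece offers little gain close to a certified hull. Algorithm~\ref{alg:lip} in Appendix~\ref{app:lip} uses this to discard clearly worse actions before it explores.

\begin{theorem}\label{thm:lip}
Suppose that every $\ell_a\in\G_K$ is $1$-Lipschitz. Given a predictor with mistake bound $M$, let $\kappa=\min\{(MT)^{\frac1{2d+2}},(MT/\sigma)^{\frac1{2d+4}}\}$. Against every $\sigma$-smooth adversary, Algorithm~\ref{alg:lip} satisfies
\[
\E\Reg_T\lesssim dAK\kappa^{d-1}\log(e\kappa)+A^2M.
\]
Conversely, if $A=K=2$, $\sigma\le1/2$ and $T\ge C_d$, the minimax regret over such losses is at least
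\[
c_d\min\big\{T^{\frac{d-1}{2d+2}},\ (T/\sigma)^{\frac{d-1}{2d+4}}\big\}.
\]
\end{theorem}

In the plane this gives regret $\widetilde O(T^{1/6})$ with only logarithmic dependence on $1/\sigma$.

\subsection{Linear Pieces}

\begin{corollary}\label{cor:linear}
Let $d\ge2$, and restrict $\G_K$ by requiring the last coordinate of every $w_i$ and $\theta_i$ to be zero. Then the bounds on $\mathfrak R$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\beta$ replaced by $\frac d{2d+2}$. For the lower bound we assume $\sigma\le c_d$.
\end{corollary}

The cells are now cones, so central projection removes one dimension. See Appendix~\ref{app:linear}.

\begin{thebibliography}{99}
\bibitem[B\'ar\'any and Larman(1988)]{BL88} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.
\bibitem[Blanchard(2024)]{Bla24} M.~Blanchard. Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124, 2024.
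\bibitem[Block et~al.(2022)]{BDGR22} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. In \emph{COLT}, 2022.
\bibitem[Block et~al.(2024)]{BRS24} A.~Block, A.~Rakhlin, and A.~Shetty. On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987, 2024.
\bibitem[Block and Simchowitz(2022)]{BS22} A.~Block and M.~Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. arXiv:2205.13056, 2022.
\bibitem[Block et~al.(2023)]{BST23} A.~Block, M.~Simchowitz, and R.~Tedrake. Smoothed online learning for prediction in piecewise affine systems. arXiv:2301.11187, 2023.
\bibitem[Chase and Mehalel(2024)]{CM24} Z.~Chase and I.~Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
\bibitem[Cohn et~al.(1994)]{CAL94} D.~Cohn, L.~Atlas, and R.~Ladner. Improving generalization with active learning. \emph{Machine Learning}, 15, 1994.
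\bibitem[Dudley(1974)]{Dud74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.
\bibitem[Foster and Rakhlin(2020)]{FR20} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.
\bibitem[Godr\`eche and Luck(2024)]{GL24} C.~Godr\`eche and J.-M. Luck. On sequences of convex records in the plane. arXiv:2404.17309, 2024.
\bibitem[Haghtalab et~al.(2021)]{HRS21} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. In \emph{FOCS}, 2021.
\bibitem[Helmbold et~al.(2000)]{HLL00} D.~P. Helmbold, N.~Littlestone, and P.~M. Long. Apple tasting. \emph{Information and Computation}, 161, 2000.
\bibitem[Hu et~al.(2019)]{HKM19} Y.~Hu, N.~Kallus, and X.~Mao. Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes. arXiv:1909.02553, 2019.
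\bibitem[John(1948)]{John48} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, 1948.
\bibitem[Kaas and Buhrman(1980)]{KB80} R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34, 1980.
\bibitem[Littlestone(1988)]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem[Raghavan et~al.(2020)]{RSVW20} M.~Raghavan, A.~Slivkins, J.~Wortman Vaughan, and Z.~S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. arXiv:2005.10624, 2020.
\bibitem[Rakhlin et~al.(2011)]{RST11} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: Stochastic and constrained adversaries. arXiv:1104.5070, 2011.
\bibitem[Raman et~al.(2024)]{RSRT24} V.~Raman, U.~Subedi, A.~Raman, and A.~Tewari. Apple tasting: Combinatorial dimensions and minimax rates. In \emph{COLT}, 2024.
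\bibitem[R\'eveillard et~al.(2026)]{RSPC26} W.~R\'eveillard, V.~Saketos, A.~Proutiere, and R.~Combes. Minimizing human intervention in online classification. In \emph{AISTATS}, 2026. arXiv:2510.23557.
\bibitem[Tarasov et~al.(1988)]{TKE88} S.~P. Tarasov, L.~G. Khachiyan, and I.~I. Erlikh. The method of inscribed ellipsoids. \emph{Soviet Mathematics Doklady}, 37, 1988.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:generic}}

By smoothness, $x_t$ almost surely avoids any null set determined by the past. Two distinct pieces agree only on a null set, which gives the first claim. For the same reason, any $d+1$ contexts are almost surely affinely independent.

Fix $t_1<\dots<t_{d+2}$. A unique affine function agrees with $\ell$ at $x_{t_1},\dots,x_{t_{d+1}}$, and it is determined before round $t_{d+2}$. If it is not a piece, it agrees with $\ell$ only on a null set, which $x_{t_{d+2}}$ almost surely avoids. There are finitely many such tuples of times, so almost surely every confirmed function of every sample is a piece. The second claim now follows from the first. Finally, $\conv(S\cap C_i)\subset C_i$, so $\ell$ is given by $\theta_i$ on this hull. \qed

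\subsection{Proof of Lemma~\ref{lem:predictor}}

Name the pieces $1,2,\dots$ in the order in which they are confirmed. On $H(S)$, both predictors output the known value. Elsewhere they guess a name and output the value of that piece, or $0$ if the guess names no confirmed piece. At most $K(d+2)$ errors occur at points whose piece is not yet confirmed. At any other error, the right name was not guessed, and the feedback reveals it. It remains to bound the number of these errors.

\paragraph{Halving.} Let $\varepsilon=\sigma/T^2$, and consider $N\ge2$ classifiers in $\F_K$ that pairwise differ on sets of $\mu$-measure more than $\varepsilon$. By a union bound, $n=\lceil2\varepsilon^{-1}\log N\rceil$ random points distinguish all pairs with positive probability. The labels of these points are determined by the signs of at most $nK^2/2$ linear forms in $K(d+1)$ variables. Any $J$ linear forms in $D$ variables have at most $\sum_{i\le D}2^i\binom Ji\le(2J+1)^D$ sign patterns. Hence $N\le(nK^2+1)^{K(d+1)}$, which gives $\log N\lesssim Kd\iota$.

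Take a maximal family of this kind. One of its members differs from the true classifier on measure at most $\varepsilon$. With probability at least $1-T\varepsilon/\sigma=1-1/T$, the two agree on all contexts. Form a pool from all $K!$ relabelings of all members. On this event, for every subsequence, some classifier in the pool gives the right name to every context whose piece is confirmed. Guess by plurality vote of the pool. After an error that reveals a name, delete the classifiers that voted for other names. This removes at least half of the pool, so there are at most $\log_2(K!\,N)\lesssim Kd\iota$ such errors.

\paragraph{Cutting planes.} The John ellipsoid of a convex body is its inscribed ellipsoid of largest volume. We use the following theorem of \citet{TKE88}. If a convex body is intersected with a halfspace whose boundary passes through the center of its John ellipsoid, then the volume of the John ellipsoid is multiplied by at most $8/9$.

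For each pair of confirmed names $i<j$, keep a polytope $W_{ij}$, initially $[-2,2]^{d+1}$, and let $c_{ij}$ be the center of its John ellipsoid. At $x$, the pair votes for $i$ if $\ip{c_{ij}}{\bar x}\ge0$, and for $j$ otherwise. Guess the name that wins all of its votes, if there is one. After an error that reveals a name, that name lost the vote of some pair $i<j$. Intersect $W_{ij}$ with $\{w:\ip w{\bar x}\ge0\}$ if the name is $i$, and with $\{w:\ip w{\bar x}\le0\}$ if it is $j$. The center $c_{ij}$ is not interior to this halfspace, so the volume of the John ellipsoid is multiplied by at most $8/9$.

For two nonempty cells, let $u=(v,b)\in\R^d\times\R$ be the difference of their weight vectors, scaled to unit length. The difference is nonzero by the tie-breaking rule. Put $\gamma=\sigma/(dK^2T^2)\le1/4$. If $|\ip u{\bar x}|\le\gamma$ for some $x\in\B$, then $|b|\le\|v\|+1/4$, which forces $\|v\|\ge1/2$. All such $x$ therefore lie in a slab of width at most $4\gamma$, whose measure is at most $4\gamma\omega_{d-1}/\omega_d\le2d\gamma$. By a union bound, with probability at least $1-1/T$ we have $|\ip u{\bar x_t}|>\gamma$ for all pairs and all $t$.

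On this event, since $\|\bar x_t\|\le\sqrt2$, the polytope $W_{ij}$ always contains the ball of radius $\gamma/2$ around the appropriately signed $u$. Each pair is thus cut at most $(d+1)\log(4/\gamma)/\log(9/8)\lesssim d\iota$ times. Summing over pairs finishes the proof. \qed

\section{Proofs from Section~\ref{sec:tools}}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:explore}: The Exploration Lemma}

Fix $a$. Let $Z_t$ indicate that $a$ is explored in round $t$, and let $q_t$ be the value of $q_a$ in that round. Given $x_t$ and the past, $Z_t$ has mean $q_t$.

For (b), consider the $j$th round of $I$ with $q_t>0$. The counter is then at least $j$, so $q_t\le\sqrt{m/j}$. Hence $\sum_{t\in I}q_t\le2\sqrt{m|I|}$. Take expectations and apply Jensen's inequality.

For (a), let $Y_t=1$ if $\hat\ell_a(x_t)\ne\ell_a(x_t)$ and the predictor erred in fewer than $M$ of the earlier explorations of $a$. Otherwise let $Y_t=0$. Then $\sum_tY_tZ_t\le M$ always. With probability at least $1-1/T$, the sum $\sum_tY_t$ counts every misprediction of $\ell_a$. The expected number of mispredictions is therefore at most
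\begin{equation}\label{eq:catch}
1+\E\sum_tY_t=1+\E\sum_{t:\,Y_t=1}\frac{Z_t}{q_t}.
\end{equation}
Here $Y_t=1$ implies $q_t>0$, because the predictor is exact on $H(S_a)$.

Let $N$ be the final value of $N_a$ and put $q_*=\min\{1/A,\sqrt{m/N}\}$, with $q_*=1/A$ if $N=0$. Exactly $N$ of the $q_t$ are positive, and each of these is at least $q_*$. If $q_*<1/A$, then $\sum_tq_t\ge Nq_*=m/q_*$. In either case, $1/q_*\le A+m^{-1}\sum_tq_t$. Thus \eqref{eq:catch} is at most
\[
1+M\,\E[1/q_*]\le1+AM+(M/m)\,\E Q_a.
\]
A round with no exploration and no misprediction has zero regret, and any other round has regret at most $2$. Summing over $a$ proves (a). \qed

\subsection{Proof of Lemma~\ref{lem:hull}: The Hull Lemma}

\paragraph{Part (a).} Let $\vol_{d-1}$ denote $(d-1)$-dimensional Hausdorff measure. The distance to $P$ has unit gradient outside $P$. By the co-area formula, the volume in question equals
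\[
\int_0^h\vol_{d-1}\big(C\cap\partial(P+s\B)\big)\,\mathrm ds.
\]
The set in the integrand lies in the boundary of the convex body $C\cap(P+s\B)\subset C$. Surface area is monotone under inclusion of convex bodies, so the integrand is at most $\vol_{d-1}(\partial C)$. If $\mathbf n$ is the outer unit normal of $C$, the divergence theorem and $r\B\subset C$ give
\[
d\vol(C)=\int_{\partial C}\ip x{\mathbf n(x)}\ge r\vol_{d-1}(\partial C).
\]

\paragraph{Part (b).} In (b) and (c) we may assume $h<2$, as otherwise no index qualifies. Suppose that $z\in\B$ is at distance more than $h$ from a compact convex set $P$. There is a unit vector $u$ with $\ip u{z-y}>h$ for all $y\in P$. The cap
\[
\Gamma=\{y\in z+2\B:\ip u{y-z}>2-h\}\subset3\B
\]
is then disjoint from $P+2\B$. Up to a null set, it contains a cone of height $h$ and base radius $\sqrt{4h-h^2}\ge\sqrt{2h}$. Therefore
\begin{equation}\label{eq:cap}
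\frac{\vol(3\B)}{\vol(\Gamma)}\le\frac{3^d\cdot2\omega_{d-1}}{(h/d)(2h)^{\frac{d-1}2}\omega_{d-1}}=d\Big(\frac34\Big)^{\frac{d-1}2}\Big(\frac6h\Big)^{\frac{d+1}2}\le d\Big(\frac6h\Big)^{\frac{d+1}2}.
\end{equation}
Each qualifying index $k$ gives a cap that lies in $z_k+2\B$ and misses $z_j+2\B$ for every $j<k$. These caps are pairwise disjoint, and (b) follows.

\paragraph{Part (c).} Now the cap of a qualifying index $k$ misses $z_j+2\B$ for every $j\ne k$, so the caps are again disjoint. Let $P'=\conv\{z_1,\dots,z_n\}+(2-h)\B$. The point $z_k$ maximizes $\ip u\cdot$ among all the $z_j$, so its cap misses $P'$. The cap also lies within distance $h$ of $P'$. By (a) with $C=3\B$ and $r=3$, the caps have total volume at most $(dh/3)\vol(3\B)$. By \eqref{eq:cap}, their number is at most $(dh/3)\,d(6/h)^{\frac{d+1}2}=2d^2(6/h)^{\frac{d-1}2}$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

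\subsection{A Hidden Site Lemma}

Consider disjoint \emph{sites} $V_{g,j}\subset\B$, indexed by a \emph{group} $g\in[G]$ and by $j$ in a set $\mathcal J$ of size $n$, with $0\notin\mathcal J$. Each $j$ has an integer \emph{layer}. Suppose that the contexts are generated independently of the learner, and that
\begin{itemize}
\item each context lies in a site or in a fixed \emph{background} set;
\item sites are visited in nondecreasing order of layer;
\item each site is visited at least $n$ times with probability at least $1/2$.
\end{itemize}

\begin{lemma}\label{lem:hidden}
Let $\Delta>0$. Suppose that losses $\ell^{\mathbf j}$, indexed by $\mathbf j=(j_1,\dots,j_G)\in(\mathcal J\cup\{0\})^G$, satisfy the following.
\begin{enumerate}
\item[(i)] On the background, $\ell^{\mathbf j}$ does not depend on $\mathbf j$. On the sites of group $g$, it depends only on $j_g$.
\item[(ii)] If $j_g=0$, then $\ell^{\mathbf j}\ge\Delta$ on all sites of group $g$.
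\item[(iii)] If $j_g=j\ne0$, then $\ell^{\mathbf j}\le-\Delta$ on $V_{g,j}$. On the other sites of group $g$ whose layer is at most that of $j$, the loss is the same as when $j_g=0$.
\item[(iv)] Either $A=2$, or $\ell^{\mathbf j}\ge0$ on every $V_{g,j}$ with $j\ne j_g$.
\end{enumerate}
Then for every learner there is an assignment of these losses and the zero loss to the actions such that $\E\Reg_T\ge\Delta\min\{A-1,n\}\,Gn/16$.
\end{lemma}

\begin{proof}
Call $A'=\min\{A-1,n\}$ of the actions \emph{risky}, and give the rest loss zero. A risky action $a$ gets the loss indexed by $(J_{a,g})_{g\in[G]}$. The $J_{a,g}$ are independent of each other and of the contexts. Each equals $0$ with probability $1/2$ and is otherwise uniform on $\mathcal J$. It suffices to bound the average regret of a deterministic learner.

Let $U_{a,g,j}$ be the event that the learner plays $a$ at some context in $V_{g,j}$. Fix the contexts and all indices except $J_{a,g}$, and compare the runs with $J_{a,g}=0$ and $J_{a,g}=j$. By (i), (iii) and the order of visits, the runs coincide until the learner first plays $a$ in $V_{g,j}$, or until the last visit to $V_{g,j}$ has passed. So $U_{a,g,j}$ occurs in both runs or in neither. Let $u_{a,g,j}$ be its common conditional probability given $J_{a,g}=0$ and given $J_{a,g}=j$.

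If $J_{a,g}=0$ and $U_{a,g,j}$ occurs, then some round plays $a$ in $V_{g,j}$ and has regret at least $\Delta$, by (ii). Different triples give different rounds, so
\[
\E\Reg_T\ge\frac\Delta2\sum_{a,g,j}u_{a,g,j}.
\]

Next, let $O_{a,g,j}$ be the event that $V_{g,j}$ is visited at least $n$ times and that $J_{a',g}\ne j$ for all risky $a'\ne a$. It is independent of $J_{a,g}$ and has probability at least $\frac12(1-\frac{A'}{2n})\ge\frac14$. Suppose that $J_{a,g}=j$ and that $O_{a,g,j}$ occurs but $U_{a,g,j}$ does not. By (iii) and (iv), every visit to $V_{g,j}$ then has regret at least $\Delta$. For given $(g,j)$ this can happen for at most one $a$, so
\[
\E\Reg_T\ge\sum_{a,g,j}\frac1{2n}\Big(\frac14-u_{a,g,j}\Big)n\Delta=\frac\Delta2\sum_{a,g,j}\Big(\frac14-u_{a,g,j}\Big).
\]
Averaging the two displays gives $\Delta A'Gn/16$.
\end{proof}

\subsection{Sites on Stacked Paraboloids}

The construction thickens the familiar example of lattice points on a paraboloid. Fix integers $G,k\ge1$ and $1\le L\le k^2$. Let $\mathcal J=[L]\times[k]^{d-1}$, so that $n=Lk^{d-1}$, and let $j=(l,v)$ have layer $l$. Put $b=16dk^2$ and use the coordinates
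\[
y=4\sqrt d\,k\,(x^{(1)},\dots,x^{(d-1)}),\qquad s=4Gb\,x^{(d)}.
\]
When $d=1$, the vectors $y$ and $v$ are absent. For $j=(l,v)$, define
\begin{align*}
\psi_{g,j}(x)&=s-gb-l+\|y\|^2-\|y-v\|^2,\\
V_{g,j}&=\big\{x:\|y-v\|_\infty<1/(8\sqrt d),\ |\psi_{g,j}(x)|<1/8\big\}.
\end{align*}
The function $\psi_{g,j}$ is affine, and $V_{g,j}$ is an open parallelepiped. The background is $\{x\in\B:x^{(d)}\le0\}$.

\begin{lemma}\label{lem:sites}
\begin{enumerate}
\item[(a)] On $V_{g,j}$ we have $|s/b-g|\le1/4$, and $V_{g,j}\subset\{x\in\B:x^{(d)}>0\}$.
\item[(b)] $\mu(V_{g,j})=\nu_d/(Gk^{d+1})$, where $\nu_d>0$ depends only on $d$.
\item[(c)] $\psi_{g,j}\le-5/8$ on the background, and on every $V_{g,j'}$ with $j'\ne j$ whose layer is at most that of $j$.
\end{enumerate}
In particular, the sites are pairwise disjoint.
\end{lemma}

\begin{proof}
On $V_{g,j}$ we have $\|y-v\|\le1/8$ and $\|y\|\le2\sqrt d\,k$. Hence $s-gb\in[-4dk^2,2k^2]\subset[-b/4,b/4]$. It follows that $0<x^{(d)}\le1/2$. The other coordinates of $x$ form a vector of norm at most $1/2$, which proves (a).

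In the coordinates $(y,s)$, the volume of a site depends only on $d$. The change of coordinates has determinant $(4\sqrt d\,k)^{d-1}\cdot64dGk^2$, which proves (b).

For $j'=(l',v')$ with $l'\le l$, we have
\[
\psi_{g,j}=\psi_{g,j'}+(l'-l)+\|y-v'\|^2-\|y-v\|^2.
\]
On $V_{g,j'}$, this is at most $\frac18-1$ if $v'=v$ and $l'<l$. It is at most $\frac18+\frac1{64}-\frac{49}{64}=-\frac58$ if $v'\ne v$. On the background, $\psi_{g,j}\le-b-1+2\|v\|\|y\|\le-b-1+8dk^2\le-1$. This proves (c). Disjointness follows from (a) across groups and from (c) within a group.
\end{proof}

The contexts are independent and come in $L$ phases of $\lfloor T/L\rfloor$ rounds each. In each round of phase $l$, each of the $Gk^{d-1}$ sites of layer $l$ receives probability
\[
\frac\eta{Gk^{d-1}},\qquad\text{where }\eta=\min\Big\{1,\frac{\nu_d}{\sigma k^2}\Big\},
\]
spread uniformly over the site. The remaining probability is uniform on the background, and so are the contexts of any leftover rounds. The density relative to $\mu$ is at most $1/\sigma$ on the sites and at most $2$ on the background. These laws are therefore $\sigma$-smooth for $\sigma\le1/2$.

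If $T\ge L$, the number of visits to a site is binomial with mean at least $\eta T/(2Gn)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \citep{KB80}. So the contexts meet the requirements of Lemma~\ref{lem:hidden} whenever
\begin{equation}\label{eq:feasible}
2Gn^2\le T\min\Big\{1,\frac{\nu_d}{\sigma k^2}\Big\},
\end{equation}
a condition that implies $T\ge L$.

\subsection{The Losses}

We use three families. For the first two, $A=2$, $G=1$ and $\ell^0\equiv\Delta$. Conditions (i)--(iv) for these two follow from Lemma~\ref{lem:sites}(c) and from the bound $\psi_{1,j}+3/8>1/4$ on $V_{1,j}$.

\paragraph{Two pieces.} Let $\Delta=1$. Set $\ell^j=1$ where $\psi_{1,j}+3/8\le0$, and $\ell^j=-1$ elsewhere.

\paragraph{Two Lipschitz pieces.} Let $\Delta=1/(576dk^2)$ and $\ell^j=\Delta-8\Delta\max\{0,\psi_{1,j}+3/8\}$. The gradient of $\psi_{1,j}$ in $x$ has norm at most $4b+8dk^2=72dk^2$, so $\ell^j$ is $1$-Lipschitz. Since $\ell^j\le\Delta$ and $\ell^j(0)=\Delta$, its values on $\B$ lie in $[-1,1]$.

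\paragraph{Many pieces.} Let $K\ge2d+2$, $G=\lfloor K/(2d+2)\rfloor$ and $\Delta=1/2$, with $A$ arbitrary. We define the classifier by listing its affine scores. Group $g$ has the \emph{base} score $\chi_g=\Lambda(2gs/b-g^2)$, where $\Lambda$ is large. If $j_g=j\ne0$, write $V_{g,j}=\{\phi_1<0,\dots,\phi_{2d}<0\}$, with the affine functions $\phi_i$ scaled so that $|\phi_i|\le1/8$ on $\B$. Group $g$ then also has
\[
\text{the \emph{inner} score }\chi_g+\psi_{g,j}+\tfrac38\quad\text{and the \emph{outer} scores }\chi_g+\psi_{g,j}+\tfrac38+\phi_i,\quad i\in[2d].
\]
Assign distinct constant pieces to these $G(2d+2)$ roles, independently of $\mathbf j$. Use values in $[-1,-1/2]$ for inner scores and in $[1/2,1]$ for the others. Unused indices get empty cells.

By Lemma~\ref{lem:sites}(a), on the sites of group $g$ we have
\[
\chi_g-\chi_{g'}=\Lambda\big((s/b-g')^2-(s/b-g)^2\big)\ge\Lambda/2\qquad\text{for all }g'\ne g.
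\]
On the background the same inequality holds with $g=1$. For large $\Lambda$, the winning score therefore belongs to group $g$ on its sites, and to group $1$ on the background. Within a group with $j_g=j\neq0$, the base score wins wherever $\psi_{g,j}\le-5/8$, and the inner score wins on $V_{g,j}$. With Lemma~\ref{lem:sites}(c), this gives (i)--(iii). Every other site is open and so misses the closure of $V_{g,j}$. At each of its points some $\phi_i$ is positive, and the inner score loses. This gives (iv).

\subsection{Completing the Proofs}\label{app:conclude}

\paragraph{Theorem~\ref{thm:lower}.} Use the family with many pieces if $K\ge2d+2$, and the family with two pieces otherwise. In both cases $G\asymp_dK$. Take $L=k^2$, so that $n=k^{d+1}$, and let $k$ be the largest integer satisfying \eqref{eq:feasible}. The value $k=1$ is feasible because $T\ge C_dK$. Then
\begin{equation}\label{eq:k}
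k\asymp_d\min\big\{(T/G)^{\frac1{2d+2}},\ (T/(G\sigma))^{\frac1{2d+4}}\big\}.
\end{equation}
Thus $n\asymp_d\rho$, and Lemma~\ref{lem:hidden} gives the result.

\paragraph{Lower bound in Theorem~\ref{thm:iid}.} Use the same losses with $L=1$. There is a single phase, so the contexts are i.i.d. For $d\ge2$, the largest $k$ satisfying \eqref{eq:feasible} gives
\[
n=k^{d-1}\asymp_d\min\big\{\sqrt{T/K},\ (T/(K\sigma))^{\frac{d-1}{2d}}\big\}.
\]
For $d=1$ this holds with $k=n=1$. Apply Lemma~\ref{lem:hidden}.

\paragraph{Lower bound in Theorem~\ref{thm:lip}.} Use the Lipschitz family, with $G=1$, $L=k^2$ and $k$ as in \eqref{eq:k}. Lemma~\ref{lem:hidden} gives regret at least $\Delta n/16\ge c_dk^{d-1}$.

\paragraph{Lower bound in Theorem~\ref{thm:records}.} Since $x_1\in D_1$, we may assume $T\ge C_d$. Let $f$ be constant, $G=1$ and $L=k^2$. Take the largest $k$ with $2n\le\eta T$. Then $n\asymp_d\min\{T,(T/\sigma)^{\frac{d+1}{d+3}}\}$, and each site is visited with probability at least $1/2$. At the first visit to $V_{1,j}$, the affine function $\psi_{1,j}+3/8$ is positive at the current context and negative at all earlier ones. That context is therefore in the disagreement region, and the expected count is at least $n/2$.

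\paragraph{Proposition~\ref{prop:repeat}.} Cut $\B$ into $n=\lfloor\sqrt T\rfloor$ parallel slabs of equal measure, and take them as the sites of one group and one layer. Under i.i.d.\ sampling from $\mu$, the mean number of visits to each is $T/n\ge n$. Let $\ell^0\equiv1$, and let $\ell^j$ be $-1$ on slab $j$ and $1$ on either side of it. These losses need at most three cells. Apply Lemma~\ref{lem:hidden} with $\Delta=1$. \qed

\section{Proofs from Section~\ref{sec:beyond}}

\subsection{Upper Bound in Theorem~\ref{thm:iid}}\label{app:iid}

Let $p$ be the law of the contexts, and fix an action $a$. Put $\bar q_t=\min\{1/A,\sqrt{m/(N_a+1)}\}$, with $N_a$ read before round $t$. If $x_t\notin H(S_a)$, \emph{mark} round $t$ when $a$ is explored. If $x_t\in H(S_a)$, mark it with probability $\bar q_t$, using a coin that the algorithm does not see. In both cases the round is marked with probability $\bar q_t$, which does not depend on $x_t$. Given the past and the mark, $x_t$ therefore still has law $p$. It follows that the marked contexts in a cell $C_i$ with $p(C_i)>0$ form an initial segment, of length at most $T$, of an i.i.d.\ sequence with law $p(\cdot\mid C_i)$.

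A marked context that is not appended to $S_a$ already lies in the hull for its cell. At all times, then, $\conv(S_a\cap C_i)$ equals the hull of the marked contexts in $C_i$. Measure distances after applying $\Phi_i$. By exchangeability and Lemma~\ref{lem:hull}(c), the $k$th term of the i.i.d.\ sequence is more than $h$ from the hull of its predecessors with probability at most $2d^2(6/h)^{\frac{d-1}2}/k$. Summing over $2\le k\le T$ and over the cells bounds the expected number of far explorations. In place of \eqref{eq:Q} we get
\[
\E Q_a\le K(d+2)+2d^2K(6/h)^{\frac{d-1}2}\log T+2dK\sqrt{\tau h}.
\]
The choice $h=6\tau^{-1/d}$ gives $\E Q_a\lesssim d^2K(1+\tau^{\frac{d-1}{2d}})\log T$. The rest of the proof of Theorem~\ref{thm:upper} is unchanged. \qed

\subsection{Upper Bound in Theorem~\ref{thm:lip}}\label{app:lip}

All distances in this subsection are Euclidean. Set $h=6/\kappa^2$ and $q=\min\{1/A,M/\kappa^{d+1}\}$, and note that $\kappa\ge1$.

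\begin{algorithm}[ht]
\caption{Exploration with Lipschitz Losses}\label{alg:lip}
\begin{algorithmic}[1]
\State \textbf{Input} a predictor, $h$ and $q$. For each action $a$, set $S_a=\emptyset$.
\For{$t=1,2,\dots$}
\State \textbf{Receive} $x_t$. For each $a$, let $z_a$ be a nearest point of $H(S_a)$ and let $r_a=\|x_t-z_a\|$.
\State Set $I_a=[\ell_a(z_a)-r_a,\ \ell_a(z_a)+r_a]$. If $H(S_a)$ is empty, set $r_a=\infty$ and $I_a=\R$.
\State Call $a$ a \emph{candidate} if $\inf I_a\le\min_{a'}\sup I_{a'}$. Let $r$ be the largest $r_a$ among candidates.
\If{$r>h$}
\State \textbf{Explore} a candidate with $r_a=r$.
\Else
\State Select at most one candidate with $r_a>0$, each with probability $q$, and \textbf{explore} it.
\State If none is selected, play a candidate minimizing $\hat\ell_a(x_t)$ and discard the feedback.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The Lipschitz property gives $\ell_a(x_t)\in I_a$, so an optimal action $a^\star$ is a candidate. Every candidate $a$ satisfies
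\[
\ell_a(x_t)\le\inf I_a+2r\le\sup I_{a^\star}+2r\le\ell_{a^\star}(x_t)+4r
\]
when $r$ is finite. The regret of a round is therefore at most $\min\{2,4r\}$.

\paragraph{Rounds with $r>h$.} Consider those in which $a$ is explored. At most $K(d+2)$ of them fall in a cell whose piece is unconfirmed. In the others, $r\le2$, and $x_t$ is at distance at least $r$ from the hull of the sample in its own cell. By Lemma~\ref{lem:hull}(b), at most $dK(6/s)^{\frac{d+1}2}$ of these have $r\in(s,2s]$, and each costs at most $8s$. Summing over $s=h,2h,4h,\dots$ with $s<2$, their total cost is at most
\[
48dK\sum_s(6/s)^{\frac{d-1}2}\lesssim dK\kappa^{d-1}\log(e\kappa).
\]

\paragraph{Rounds with $r\le h$.} Such a round costs at most $4h$. It costs nothing unless some action is explored or some candidate is mispredicted. Action $a$ can be explored only if $0<r_a\le h$. By Lemma~\ref{lem:hull}(a) with $C=\B$, applied to each of the at most $K$ hulls, this has conditional probability at most $\min\{1,dKh/\sigma\}$. The expected number of these explorations of $a$ is thus at most
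\[
qT\min\Big\{1,\frac{dKh}\sigma\Big\}\le\frac{6dK}{\kappa^{d+1}}\cdot MT\min\Big\{1,\frac1{\kappa^2\sigma}\Big\}\le6dK\kappa^{d+1}.
\]
The last step holds because $MT=\kappa^{2d+2}$ or $MT/\sigma=\kappa^{2d+4}$.

A mispredicted candidate has $r_a>0$, so it is explored with probability $q$. The argument for \eqref{eq:catch}, restricted to rounds in which $r\le h$ and $a$ is a candidate, bounds the expected number of these mispredictions by $1+M/q\le1+AM+\kappa^{d+1}$. Multiplying both counts by $4h=24/\kappa^2$ gives a cost of $O(dK\kappa^{d-1}+AM)$ per action. Summing over the actions and the two kinds of rounds proves the bound. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}\label{app:linear}

Let $\B'$ be the unit ball of $\R^{d-1}$ and $\mu'$ its uniform probability measure. The exponent $\frac d{2d+2}$ is the value of $\beta$ in dimension $d-1$.

\paragraph{Upper bound.} Up to a null set, $\B$ splits into the $2d$ sectors $\{\epsilon x^{(i)}=\|x\|_\infty\}$, where $i\in[d]$ and $\epsilon=\pm1$. Fix a sector. Map $x$ to $z\in\B'$ by deleting coordinate $i$ and dividing by $\sqrt d\,|x^{(i)}|$. For $z\in\B'$, let $\xi(z)\in\B$ have $i$th coordinate $\epsilon/(2\sqrt d)$ and remaining coordinates $z/2$. By homogeneity,
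\[
\ell_a(x)=2\sqrt d\,|x^{(i)}|\,\ell_a(\xi(z)).
\]
Distinct linear functions stay distinct on an affine hyperplane that misses the origin. Hence $\ell_a\circ\xi$ belongs to $\G_K$ in dimension $d-1$. For measurable $E\subset\B'$, the points of the sector that map into $E$ have $\mu$-measure at most
\[
\omega_d^{-1}\int_0^1(\sqrt d\,t)^{d-1}\vol_{d-1}(E)\,\mathrm dt\le C_d\,\mu'(E).
\]
Run one copy of Algorithm~\ref{alg:main} per sector on the projected problem, skipping the rounds of other sectors. The proofs of Lemmas~\ref{lem:generic} and~\ref{lem:predictor} and of Theorem~\ref{thm:upper} use smoothness only to bound the probability that the next context lands in a set determined by the past. They therefore apply to each copy, with $\sigma/C_d$ in place of $\sigma$. The total regret is at most $2\sqrt d$ times the sum of the regrets of the copies.

\paragraph{Lower bound.} We use the random lifting of \citet[Appendix E.1]{BS22}. Take the instances of Theorem~\ref{thm:lower} in dimension $d-1$, with smoothness $\sigma'\le1/2$. Replace each context $z$ by $x=\zeta\bar z/4\in\B$, where $\zeta$ is independent and uniform on $[1,2]$. The map $(z,\zeta)\mapsto x$ is injective and has Jacobian determinant at least $4^{-d}$. Thus $x$ is $\sigma$-smooth if we take $\sigma'=C_d\sigma$, which is allowed when $\sigma\le c_d$.

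The same weight vectors and pieces, now applied to $x$, define losses with no constant terms. Each piece has the form $c\,x^{(d)}$ with $|c|\le1$, so these losses take values in $[-1,1]$. At a lifted context, each loss is $\zeta/4$ times the original one. A learner for the lifted problem thus yields a learner for the original problem with at most four times its regret, and Theorem~\ref{thm:lower} applies. \qed

\end{document}
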